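# The Moroccan Public Procurement Game with a Mediator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riane modeled Morocco's reference-price rule as a game in which $N$ firms, without costs or private information, maximize their probability of winning. With two firms, each wins half of the time. We determine how far the outcome can move, for large $N$, when a mediator sends private, non-binding recommendations. The largest probability with which one firm can win in a correlated equilibrium is
$$1-\Theta\!\left(\frac{\ln N}{(N\ln\ln N)^2}\right).$$
We prove the lower bound on the rivals' share and construct an equilibrium that attains its order. A variant gives the contract to a chosen firm, with probability tending to one, at a price converging to any fixed point in the upper half of the interval between the lowest admissible bid and the buyer's estimate. No point of the lower half can be reached in this way. In every Nash equilibrium, symmetric or not, the expected price is within $O(\ln N/N)$ of the estimate.

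**Keywords:** Discontinuous games – Public procurement – Correlated equilibrium – Average-bid auctions

## 1 Introduction

Since March 2023, Morocco has awarded public works and service contracts by comparing the bids with the *reference price*
$$P=\frac{E+\bar x}{2},$$
where $E$ is the buyer's estimate and $\bar x$ is the mean bid. The rules are these:

1. Bids are taken in an interval $[A,B]$, with $A<E<B$.
2. The highest bid not exceeding $P$ wins.
3. If all bids exceed $P$, the lowest one wins.
4. Ties are settled by a fair draw.

Riane (2025) studied the game in which each of $N$ firms maximizes its probability of winning. He showed that it has no pure equilibrium and solved it for $N=2$. There each firm can guarantee itself one half, and his equilibrium bids lie at least $(E-A)/9$ below the estimate. For $N\ge3$, he found that his method for deriving explicit solutions breaks down. That paper states an existence theorem for symmetric Nash equilibria, but its sequel (Riane, 2026), which introduces costs, describes existence for $N\ge3$ as open. None of our proofs depends on this point.

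From the buyer's side, two questions arise. Does the rule still give every firm a fair chance when there are many firms? Does it still produce a substantial discount? We ask both for correlated equilibria (Aumann, 1974; Hart and Schmeidler, 1989). A mediator, who might be a trade association or an official, privately suggests a bid to each firm. No firm is obliged to follow, and there are no side payments or future tenders.

Under the lowest-bid rule, such advice achieves little. With the present payoffs, the bid $A$ guarantees $1/N$ to every firm. With costs and complete information, correlation does not overturn the competitive outcome either: see Jann and Schottmüller (2015) for Bertrand competition and Feldman, Lucier and Nisan (2016) for first-price auctions.

Rules based on an average are more exposed. Conley and Decarolis (2016) show that groups of bidders in Italian auctions coordinate their bids in order to move the award threshold. We borrow this idea of supporting bids, and require in addition that each supporting firm find its own bid optimal. We also use log-uniform randomization, which appears in Riane's two-player solution. That two-player game is a relative of Silverman's game (Evans, 1979; Heuer, 2001). We know of no earlier result on correlated equilibria of the Moroccan game with $N\ge3$.

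In this paper, we keep Riane's payoffs and prove the following for large $N$.

- **The winner.** In every correlated equilibrium, the rivals of a given firm together win with probability at least $c\ln N/(N\ln\ln N)^2$. An explicit equilibrium attains this bound up to a constant factor (Theorems 3.3 and 4.4(i)).
- **The price.** For each fixed $\delta\in(0,\frac12)$, a chosen firm can be made to win at the price $E-(\delta+o(1))(E-A)$ with probability $1-N^{-2+o(1)}$ (Theorem 4.4(ii)). No $\delta>\frac12$ can be obtained with probability tending to one (Proposition 3.1).
- **The role of correlation.** In every Nash equilibrium, the expected price is at least $E-7(E-A)\ln N/N$ (Theorem 5.2).

Section 2 sets up the game. Section 3 proves the two limits on what a mediator can do. Section 4 constructs the equilibria, and Section 5 treats independent bids.

## 2 The Game in Correlated Strategies

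We replace a bid $x$ by its *discount* $u=(E-x)/(E-A)\le1$, and write
$$n=2N,\qquad m=n-1,\qquad T=\frac1n\sum_{k=1}^N u_k\le\frac12 .$$
The *threshold* $T$ is the discount of the reference price. The smallest discount that is at least $T$ wins. If there is none, the largest discount wins. Let $W$ be the winning discount and $g_i$ the probability that firm $i$ obtains the contract.

**Definition 2.1.** A Borel probability measure $\pi$ on profiles is a *correlated equilibrium* if, for every firm $i$ and every Borel map $f$ from admissible discounts to admissible discounts,
$$\int g_i(f(u_i),u_{-i})\,d\pi\le v_i:=\int g_i\,d\pi .$$

Nash equilibria are the correlated equilibria that are product measures.

The *offset* of firm $k$ is $d_k=u_k-T$. Numbers $T,d_1,\dots,d_N$ describe a profile with threshold $T$ exactly when
$$\sum_k d_k=NT. \tag{1}$$

Suppose that a firm with offset $d$ adds $\Delta$ to its discount. Measured from the old threshold, its new *position* is $a=d+\Delta$, and the new threshold is
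$$\frac\Delta n=t+\frac{a-t}{n},\qquad\text{where } t=-\frac dm .$$
Note that $T+t$ is the sum of the other discounts divided by $m$. The award rule has two consequences.

**(R1)** If $a\ge t$ and no other firm has an offset in $[\Delta/n,a]$, the firm wins alone.

**(R2)** If another firm has an offset $d'\ge\Delta/n$, the firm gets nothing when $a<t$ or $a>d'$. In particular, an offset $d'>t$ *blocks* every position $a$ with
$$d'-t<a-t\le n(d'-t).$$

**Lemma 2.2.** *Every correlated equilibrium is carried by $[0,1]^N$.*

*Proof.* Suppose that the essential infimum $\ell$ of $\min_k u_k$ is negative, and let $S=[\ell,\ell/2)$. Almost surely $T\ge\ell/2$. A discount in $S$ can therefore win only if all the discounts lie in $S$. Let $p$ be the probability of this event.

On this event, any firm would win alone with the discount $0$. Let each firm consider replacing its recommendations in $S$ by $0$. Summing the $N$ equilibrium inequalities gives $Np\le p$, so $p=0$.

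Thus recommendations in $S$ earn nothing, although some firm receives them with positive probability. By (R1), against any profile of its opponents this firm has an open interval of winning discounts. Replacing its recommendations in $S$ by a suitable fixed rational number is then profitable, a contradiction. ∎

## 3 The Mediated Version: Two Bounds

### 3.1 The price

**Proposition 3.1.** *For $N\ge2$, every correlated equilibrium satisfies $\pi(W>\frac12)\le N/(2N-1)$.*

*Proof.* Let $p_0$ be the probability that all discounts exceed $\frac12$. Put $p_1=\pi(W>\frac12)-p_0$ and $p_2=\pi(W\le\frac12)$.

On the event counted by $p_1$, some discount is at most $\frac12$, and all such discounts lie below $T$. Any of these firms would win alone by moving to $\frac12$. Let each firm consider replacing its recommendations at most $\frac12$ by $\frac12$. Summing over firms gives $p_1\le p_2$.

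Doing the same for the recommendations above $\frac12$ gives $Np_0\le p_0+p_1$. Hence $p_0+p_1\le\frac N{N-1}p_2$, which is the claim. ∎

### 3.2 The winner

Fix a profile in $[0,1]^N$ at which firm 1 wins alone, and call the other firms *rivals*. Then $d_1\ge0$, and each rival's offset is negative or larger than $d_1$. We measure the rivals' opportunities by
$$K(y)=\sum_{j\ne1}\int_{y\le|\Delta|\le1}\mathbf 1\{u_j+\Delta\in[0,1]\text{ and wins alone}\}\,\frac{d\Delta}{|\Delta|}.$$
Set
$$G=\Big\lceil\frac n{(\ln n)^2}\Big\rceil,\qquad Q=(\ln n)^4,\qquad L=\Big\lfloor\frac{\ln m}{2\ln(5Q)}\Big\rfloor,\qquad J=\Big\lceil\frac nL\Big\rceil,$$
and put $y_1=n^{-2G-10}$ and $y_2=n^{-2G-J-4}$.

**Lemma 3.2.** *For large $N$, every such profile satisfies $K(y_1)\ge\frac1{16n}$ or $K(y_2)\ge\frac L{32n}$.*

*Proof.* Assume $K(y_1)<1/(16n)$.

**Step 1: there are offsets at all scales.** Let $j$ be a rival minimizing $\ell=|d_j|$, and let $t=-d_j/m$. The positions $a\in(t,\ell)$ give discounts in $[0,1]$, and only firm 1 can interfere with them. It does so only when $a-t\in[e,ne]$, where $e=d_1-t$. At least a fraction $1/n$ of the interval $(t,\ell)$ therefore wins alone.

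Suppose $\ell\ge n^{-2G-7}$. After discarding the shifts with $|\Delta|<y_1$, the winning shifts have total length at least $\ell/(2n)$. They satisfy $|\Delta|\le2\ell$, so $K(y_1)\ge1/(4n)$, a contradiction. Thus $\ell<n^{-2G-7}$.

It follows that
$$\text{for every } y\in[n^{-2G-6},\tfrac18],\ \text{some offset lies in } [y/n,\,3y]. \tag{2}$$
Otherwise rival $j$ would win alone with every $\Delta\in[y,2y]$, giving $K(y_1)\ge\ln2$. In particular, $d_1\le3n^{-2G-6}$.

**Step 2: successors.** For a rival with offset $d$, put $t=-d/m$. Let $d'$ be the smallest offset of another firm that exceeds $t$, with $d'=\infty$ if there is none. Define
$$\gamma(d)=\min\Big\{\frac12,\frac{d'-t}{|t|}\Big\}.$$
The positions in $(t,t+\gamma(d)|t|)$ give discounts in $[0,1]$ and win alone. Their shifts satisfy $|d|\le|\Delta|\le2|d|$. Hence
$$\sum_{j\ne1,\ |d_j|\ge y}\gamma(d_j)\le2mK(y). \tag{3}$$

If $\gamma(d)<\frac12$, we call $d'$ the *successor* of $d$. Its sign is opposite to that of $d$, and
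$$\big|\ln(m|d'|/|d|)\big|\le2\gamma(d). \tag{4}$$
For $y=y_1$, the sum in (3) is less than $\frac18$. So every rival with $|d|\ge y_1$ has a successor. Along a chain of such rivals, $k$ steps divide the absolute offset by $m^k$, up to a total factor smaller than $2$.

**Step 3: gaps close.** We claim that, for every $y\in[m^{-3},m^{-2}]$, the interval $(y,Qy)\,m^{-2G}$ contains an offset.

Suppose that it does not. Then $(2y,Qy/2)\,m^{-2k}$ contains no offset for $0\le k\le G$. Indeed, $2(G-k)$ successive steps would lead from such an offset into the empty interval. The chain stays among rivals, because its absolute offsets exceed both $d_1$ and $y_1$.

Let $p_k$ be the largest offset not exceeding $2ym^{-2k}$. By (2), $p_k\ge\frac2{3n}ym^{-2k}$. The $p_k$ are therefore distinct offsets of rivals, and
$$m^{2G}p_G/p_0\le3n. \tag{5}$$

For $k<G$, write the successor of $p_k$ as $-mt_k$. Then
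$$e^{-2\gamma(p_k)}\,p_k/m^2\le t_k<p_k/m^2 .$$
Consider the rival at $-mt_k$ and the positions $a\in[Qt_k/8,Qt_k/4]$. They give discounts in $[0,1]$, with shifts between $mt_k$ and $2mt_k$. If they all won alone, we would have $K(y_1)\ge Q/(16m)$. By (R1), there is thus an offset in
$$\Big[t_k\Big(1+\frac{Q/8-1}{n}\Big),\ \frac{Qt_k}4\Big].$$
This offset is smaller than $(Qy/2)m^{-2k-2}$, so it is at most $p_{k+1}$. Consequently
$$\ln\frac{m^2p_{k+1}}{p_k}\ge\frac Q{10n}-2\gamma(p_k).$$
Summing over $k$ gives $\ln(m^{2G}p_G/p_0)\ge(\ln n)^2/10-\frac14$. This contradicts (5) for large $N$.

**Step 4: many chains must end.** Apply Step 3 to $y=m^{-3}(5Q)^l$ for $0\le l<L$. We obtain $L$ rivals with positive offsets at least $m^{-2G-3}$. The ratio of any two of these offsets, larger to smaller, lies between $5$ and $\sqrt m$.

From each of them, follow successors. Stop as soon as one of the following occurs:

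- the values of $\gamma$ at the visited rivals add up to at least $\frac14$;
- the next successor is $d_1$;
- $J$ rivals have been visited.

By (4), the absolute offset reached in $k$ steps is within a factor $2$ of $m^{-k}$ times the initial one. Hence all the offsets reached are distinct, and their absolute values are at least $y_2$.

At most one chain reaches $d_1$. Fewer than $L/2$ chains visit $J$ rivals, since $JL/2\ge N$. So at least $L/2-1$ chains accumulate $\frac14$. By (3), $2mK(y_2)\ge L/16$. ∎

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for all large $N$, every correlated equilibrium satisfies*
$$1-v_1\ge\frac{c\ln N}{(N\ln\ln N)^2}.$$

*Proof.* Let $V=1-v_1$, and let $S$ be the event that firm 1 wins alone. Then $\pi(S)\ge1-2V$.

For fixed $\Delta$, rival $j$ earns at most $v_j$ by adding $\Delta$ to its recommendation whenever the result lies in $[0,1]$. Integrating in $\Delta$ and summing over the rivals gives
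$$\int_SK(y)\,d\pi\le2V\ln(1/y).$$
Now $L\asymp\ln n/\ln\ln n$, $\ln(1/y_1)=O(n/\ln n)$ and $\ln(1/y_2)=O(n\ln\ln n)$. Lemma 3.2 yields
$$1-2V\le16n\int_SK(y_1)\,d\pi+\frac{32n}L\int_SK(y_2)\,d\pi\le V\cdot O\Big(\frac{n^2(\ln\ln n)^2}{\ln n}\Big).\qquad∎$$

## 4 The Mediated Version: An Explicit Solution

A loser with offset $d$ would like to move just past $-d/m$. We place another firm slightly beyond that point, which leaves the loser a very narrow window. This second firm needs the same treatment at a scale $m$ times smaller, and so on. The chains must end, and we randomize the scale at which they do. The small remaining temptation is offset by rare profiles in which the same recommendation wins and the same deviation loses.

We treat two cases together:

- **Case (i):** $\delta=1/\ln n$, $I=\lfloor\ln\ln n\rfloor$ and $T_1=\frac14$.
- **Case (ii):** $\delta\in(0,\frac12)$ is fixed, $I=1$ and $T_1=(1+2\delta)/4$.

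Throughout, $N$ is large, and the constants in $O(\cdot)$ depend only on $T_1$. Put
$$b=\sqrt{\ln n},\quad h=\frac bn,\quad \varepsilon=\frac{4b}{n^2},\quad q=\frac1{m^2}-\varepsilon^2,\quad \eta=\frac{1-2T_1}4,\quad T_0=\frac1{16n}.$$
Then $q\ge n^{-2}$ and $\eta\le\frac18$. Let $r$ be the largest number of the form $q^{-1/k}$, with $k$ a positive integer, such that $r^2\le b$. Then $\ln r\sim\frac14\ln\ln n$. Finally, set
$$\sigma_0=r^{-\eta N/8},\qquad \sigma_1=n^{-4},\qquad \Phi(d)=-\frac dm+\varepsilon|d| .$$
The map $\Phi$ reverses signs and satisfies $\Phi(\Phi(d))=qd$.

### 4.1 The configurations

A *configuration* has parameters
$$T\in[T_0,T_1],\quad \sigma\in[\sigma_0,\sigma_1],\quad \varphi\in[0,1),\quad \theta\in[0,\eta],\quad \nu\in\{1,\dots,I\}.$$
We use $\nu>1$ only when $T\in[\delta-h,\delta]$. With $s=\sigma T^2$, the firms receive the following offsets.

1. The *winner* has offset $d_*=bs/n$.
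2. One firm is placed at each point of $\{r^{j+\varphi}:j\in\mathbb Z\}\cap[s,h]$. These are the *rungs*.
3. For each rung $d$ with $qd\ge s$, one firm is placed at $\Phi(d)$. Note that $qd$ is then also a rung.
4. Four *far groups* have offsets $D_1,\dots,D_4$, defined below. Their nominal offsets are $D_1^\circ=D_2^\circ=T(2^\nu-1)$ and $D_3^\circ=D_4^\circ=T/(2^\nu-1)$.
5. For each group $l$ and each $k\in\{0,\dots,25\}$, an *escort chain* has one firm at each of
$$e,\ \Phi(e),\ \dots,\ \Phi^{2M_l-1}(e),\qquad e=-\frac{D_l}m+\varepsilon D_ln^{-k}.$$
Here $M_l\ge1$ is the largest integer with $q^{M_l}D_l^\circ\ge2bs$.

If $T<T_0(1+64h)$, items 3 and 5 are omitted, and the configuration is called *bare*. The firms in items 2, 3 and 5 are the *near losers*.

There are at most $1+\ln(1/s)/\ln r\le\eta N/8+o(N)$ rungs, and item 5 uses $o(N)$ firms. The number $N'$ of firms left for the far groups is thus at least $(1-\eta/3)N$. It does not depend on $\theta$. Groups 1 and 2 receive $\lfloor2^{-\nu-1}N'\rfloor$ firms each, and groups 3 and 4 share the rest as evenly as possible.

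The offsets of group $l$ and its escort chains add up to $c_lD_l$, where $c_l$ is independent of $\theta$ and equals the size of the group plus $O(1)$. Let $R$ be $NT$ minus the sum of the offsets in items 1–3. That sum is $O(h)$ and $NT\ge\frac1{32}$, so $R=NT(1+o(1))$. Define the $D_l$ by
$$c_1D_1,\ c_2D_2=\tfrac12(1\pm\theta)(1-2^{-\nu})R,\qquad c_3D_3,\ c_4D_4=\tfrac12(1\pm\theta)2^{-\nu}R .$$
Then (1) holds, so the threshold is $T$. Moreover,
$$D_l/D_l^\circ=(1\pm\theta)\frac N{N'}(1+o(1))\in[1-2\eta,1+2\eta].$$

We record the consequences that we need.

- The last term of an escort chain lies in $[q^{M_l}D_l,\ 1.1\,q^{M_l}D_l]\subset[bs,3bn^2s]$.
- Every positive offset other than $d_*$ is at least $s$, so the firm in item 1 wins alone. Far offsets are at least $bs$.
- Near losers have $|d|\le h$. If $\nu=1$, they also have $d\ge-32hT$.
- All discounts lie in $(0,1]$. For far firms, this follows from $T_1(2+2\eta)<1$ when $\nu=1$, and from $2^I\le(\ln n)^{0.7}$ when $\nu>1$.

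### 4.2 The winning regions

Call a near loser with offset $d$ *guarded* if the construction places a firm at $\Phi(d)$ through item 3, or if $\Phi(d)$ is the next term of its escort chain, or if $d$ belongs to item 3. In each case some firm has offset $\Phi(d)$. All losers with negative offsets are guarded.

**Lemma 4.1.** *In a configuration, the following conditions are necessary for a positive payoff after a shift $\Delta$.*

*(a) For the winner, $-2d_*\le\Delta<bs$.*

*(b) For a loser with $d>0$, $a\le d_*$. For a loser with $d<0$, $\Delta\ge|d|\ge ms/2$.*

*(c) For every loser, $t\le a\le t+\omega|d|$, where $\omega$ is given by the first applicable line below.*

| Loser | $\omega$ |
|---|---|
| far firm, configuration not bare | $\varepsilon n^{-25}$ |
| guarded near loser | $\varepsilon$ |
| $d\ge bs$ | $3/n$ |
| $s\le d<bs$ | $2b/n$ |

*Proof.* Let $y=\max(\Delta/n,s)\le1/n$. The interval $[y,by)\subset[s,h]$ contains two rungs, because $r^2\le b$. One of them belongs to another firm, so (R2) forces $t\le a<by$. Since $\Delta/n=(mt+a)/n$, we obtain
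$$t\le a<\max(bs,2bt). \tag{6}$$
For the winner, $t=-d_*/m\le0$, and (a) follows.

For a loser with $d>0$, (6) gives $a<bs=nd_*$. The winner blocks $(d_*,nd_*]$, so $a\le d_*$. Hence
$$a-t\le\frac dm+\frac{bs}n\le\Big(2+\frac{bs}d\Big)\frac dn .$$
This proves the last two lines of the table. A firm at $\Phi(d)=t+\varepsilon d$ blocks $\varepsilon d<a-t\le4bd/n$, which proves the second line. For a far firm, the first terms of its 26 escort chains block $\varepsilon n^{-25}d<a-t\le4bd/n$, which proves the first.

For a loser with $d<0$, we have $s\le\Phi(d)\le2t$. Thus $|d|=mt\ge ms/2$, and $\Delta\ge t+|d|$. By (6), $a-t<2bt\le n\varepsilon|d|$. The firm at $\Phi(d)$ then forces $a-t\le\varepsilon|d|$. ∎

### 4.3 The recommendations

We need one more kind of profile. Put $z(x)=\sigma_0x^2/8$. In the *isolated profile* with parameter $x\in[\frac14,1]$, one firm has discount $x$ and all the others have discount
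$$y(x)=\frac{x-z(x)}{N+1}\in\Big[4T_0,\frac1N\Big].$$
The threshold is $y(x)+z(x)/n$, so the firm at $x$ wins.

When $\sigma=\sigma_0$, the winner of a configuration has discount $X(T)=T+h\sigma_0T^2$. Write $x_0=X(T_0)$ and $x_1=X(T_1)$. Define, on $[T_0,T_1]$,
$$\psi(T)=\max\Big\{e^{-|T-\delta|/h},\ n^{-20}\min\big(n^{10},\,(T/T_0)^{1/h},\,e^{(T_1-T)/h}\big)\Big\}.$$
This function has the following properties.

- It takes values in $[n^{-20},1]$.
- The slope of $\ln\psi$ lies between $-1/h$ and $1/(hT)$.
- It is $O(n^{-20})$ on $[T_0,T_0(1+64h)]$ and on $[T_1-h,T_1]$.
- It is at least $n^{-10}$ on $[\frac32T_0,\frac18]$.

For a constant $C_1\ge1$ chosen below, put
$$\kappa=\frac{C_1\ln n}{n^2I\ln\ln n}.$$
The mediator uses the normalization of $\tilde\pi=\pi_1+\pi_2+\pi_3$, where the three finite measures are as follows. In each of them, the parameters and the assignment of firms to places are independent.

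- **$\pi_1$.** Use configurations, with $T$ of density $1$ on $[\delta-h,\delta]$ and with $\ln\sigma,\varphi,\theta,\nu$ uniform on their ranges. Firm 1 is the winner. The other firms are assigned uniformly at random.
- **$\pi_2$.** Use configurations, with $T$ of density $\kappa\psi$ on $[T_0,T_1]$, with $\sigma=\sigma_0$ and $\nu=1$, and with $\varphi,\theta$ uniform. All firms are assigned uniformly at random.
- **$\pi_3$.** Use isolated profiles, with $x$ of density $\kappa n^{-20}$ on $(x_1,1]$. The winner is chosen uniformly at random.

Every recommendation lies in $[x_0,1]$. For $\pi_2$, this holds because bare configurations have no negative offsets, while in the others every discount is at least $T_0(1+64h)(1-32h)>x_0$.

Let $w$ be the density of the winning discount under $\pi_2+\pi_3$. Then
$$w(X(T))\ge\tfrac12\kappa\psi(T),\qquad w=\kappa n^{-20}\ \text{ on }(x_1,1]. \tag{7}$$

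To each recommendation $x$ we attach a set of deviations that will turn out to be harmless:
$$Z(x)=\begin{cases}[\,x-z(x),\ x+8b\,z(x)\,] & \text{if } x\le x_1,\\[2pt] \{u: u>x-z(x)\text{ or } u\le 1/N\} & \text{if } x>x_1.\end{cases}$$

**Lemma 4.2.** *(a) Under $\pi_2+\pi_3$, a winner with discount $x$ gets nothing if it moves outside $Z(x)$.*

*(b) Under $\tilde\pi$, a loser with discount $x$ gets nothing if it moves to a point of $Z(x)$.*

*Proof.* (a) Under $\pi_2$, we have $x\le x_1$ and $s\le8z(x)$, so Lemma 4.1(a) applies. Under $\pi_3$, a move to $u\in(1/N,x-z(x)]$ brings the threshold to $y(x)$ or below. The other firms then beat $u$.

(b) Consider first a loser of a configuration with $d>0$. It needs $\Delta\le d_*-d\le-d/2$. Since $x=T+d$, we have $z(x)\le(s+\sigma_0d)/4<d/2$. Its new discount must therefore be smaller than $x-z(x)$. If $x>x_1$, then $T\ge1/(2\ln n)$, and the new discount must also be at least $T-1/m>1/N$.

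A loser of a configuration with $d<0$ has $x<T<x_1$. It needs $\Delta\ge ms/2>8b\,z(x)$.

A loser of an isolated profile has discount $y(x)<x_1$ and offset $-z(x)/n$. By (R2), it needs $\Delta\ge z(x)/n$. This exceeds $8b\,z(y(x))$, because $z(y(x))\le z(x)/(N+1)^2$. ∎

**Lemma 4.3.** *If the constant $C_1$ is large enough, then for all large $N$ and every Borel deviation map $f$,*
$$\int\sum_{j\text{ loser}}g_j(f(u_j),u_{-j})\,d\tilde\pi\le\frac12\int_{\mathcal F}w(x)\,dx,\qquad \mathcal F=\{x\in[x_0,1]:f(x)\notin Z(x)\}.$$

*Proof.* By Lemma 4.2(b), only discounts in $\mathcal F$ contribute. We split the losers into classes and bound the contribution of each class per unit of $x$.

Consider a class of losers under $\pi_1$ or $\pi_2$ to which Lemma 4.1(c) applies with a common $\omega$. Say that it has *intensity* at most $\lambda$ if, given $T$, the expected number of its members whose offset has a given sign and whose $\ln|d|$ lies in a Borel set is at most $\lambda$ times the length of that set.

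A successful shift satisfies $0\le\Delta+dn/m\le\omega|d|$. Once $x$ is known, so is $\Delta=f(x)-x$. The inequality then fixes the sign of $d$ and confines $\ln|d|$ to an interval of length at most $2\omega$. Changing variables from $(T,d)$ to $(x,d)$, we see that the class contributes a density of at most
$$2\omega\lambda\,p^*(x). \tag{8}$$
Here $p^*(x)$ is the supremum of the density of $T$ over the thresholds at which a member of the class can have discount $x$.

Since $\varphi$ is uniform, items 2 and 3 each have intensity at most $1/\ln r$. Given the other parameters, each offset in items 4 and 5 is a fixed multiple of $1\pm\theta$. Its logarithm therefore has density at most $2/\eta$, on an interval of length less than $1$. There are at most 104 escort chains, and terms of the same sign in one chain differ by powers of $q$. So the near losers have intensity $O(1)$, and the far firms have intensity $O(n)$.

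**Near losers under $\pi_2$.** Here $\omega\le2b/n$. If $x=X(T^*)\le x_1$, every relevant threshold $T$ satisfies $T(1-33h)\le T^*\le T+h$. The slope bounds then give $\psi(T)=O(\psi(T^*))$. If $x>x_1$, then $T\ge T_1-h$ and $\psi(T)=O(n^{-20})$. In both cases, (7) and (8) bound the contribution by $O(b/n)\,w(x)$.

**Far firms in configurations that are not bare.** By (8), they contribute $O(bn^{-26})$. This is $o(w(x))$, since $w\ge\frac12n^{-22}$ everywhere.

**Far firms in bare configurations.** They contribute $O(\kappa n^{-20})$. Their discounts lie in $[\frac74T_0,3T_0]$, where $w\ge\frac12\kappa n^{-10}$.

**Losers under $\pi_3$.** Their discounts have total density at most $2(N+1)(N-1)\kappa n^{-20}\le\kappa n^{-18}$. They lie in $[4T_0,1/N]$, where again $w\ge\frac12\kappa n^{-10}$.

These four classes together contribute $o(1)\,w(x)$, uniformly in $x$.

**Near losers under $\pi_1$.** Their discounts lie in $[\delta-2h,\delta+h]$, where $w\ge\frac12e^{-3}\kappa$. We have $p^*\le1$, and $\ln\sigma$ is uniform on an interval of length
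$$\Sigma=\ln(\sigma_1/\sigma_0)\asymp n\ln\ln n .$$
There are four subclasses.

1. The guarded losers contribute $O(\varepsilon)=O(b/n^2)$.

2. The rungs with $s\le d<bs$ have intensity at most $\ln b/(\Sigma\ln r)$, because $\sigma$ and $\varphi$ are independent. They contribute $O(b/n^2)$.

3. The other unguarded rungs satisfy $bs\le d<n^2s$. Their intensity is at most $2\ln n/(\Sigma\ln r)$, and $\omega=3/n$. They contribute $O\big(\ln n/(n\ln\ln n)^2\big)$.

4. The last terms of the escort chains have $\omega=3/n$. Given $T,\sigma,\varphi,\nu$, the density of $\ln d$ is $O(1)$, and it vanishes unless two conditions hold. The first is $d\in[bs,3bn^2s]$. For given $T$ and $d$, this concerns only $\sigma$ and has probability $O(\ln n/\Sigma)$. The second is that $\ln(d/T)$ lies within $1$ of $\pm\ln(2^\nu-1)$ modulo $\ln(1/q)$. This concerns only $\nu$. It holds for $O(1)$ values of $\nu$, since the numbers $\ln(2^\nu-1)$ lie in $[0,I]$ and are at least $\ln2$ apart. The intensity is thus $O(\ln n/(I\Sigma))$, and the contribution is $O\big(\ln n/(n^2I\ln\ln n)\big)$.

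As $I\le\ln\ln n$, the four subclasses contribute $O(\kappa/C_1)$, with a constant independent of $C_1$. Choose $C_1$ so that this is at most $w(x)/4$. Adding the other classes completes the proof. ∎

### 4.4 Existence result

**Theorem 4.4.** *(i) There is an absolute constant $C$ such that, for all large $N$, the game has a correlated equilibrium with*
$$1-v_1\le\frac{C\ln N}{(N\ln\ln N)^2}.$$

*(ii) For each $\delta\in(0,\frac12)$ there is a constant $C_\delta$ such that, for all large $N$, the game has a correlated equilibrium with*
$$\pi\Big(\text{firm 1 wins alone and }|W-\delta|\le\frac{\ln N}N\Big)\ge1-\frac{C_\delta\ln N}{N^2\ln\ln N}.$$

*Proof.* Fix a firm $i$ and a deviation map $f$. Under $\tilde\pi$, firm $i$ occupies any given losing place with probability at most $1/(N-1)$. By Lemma 4.3, its gain on the profiles where it was a loser is at most
$$\frac1{2(N-1)}\int_{\mathcal F}w .$$
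It cannot gain on the profiles where it was the winner. Under $\pi_2+\pi_3$, it is the winner with discount density $w/N$. By Lemma 4.2(a), it loses at least
$$\frac1N\int_{\mathcal F}w .$$
The loss is at least the gain, so the normalization of $\tilde\pi$ is a correlated equilibrium.

The mass of $\pi_1$ is $h$. The mass of $\pi_2+\pi_3$ is at most $\kappa(2h+2n^{-10})\le3\kappa h$. With probability at least $1-3\kappa$, therefore, firm 1 wins alone and $|W-\delta|\le h\le\ln N/N$. The two choices of $I$ give the two statements. ∎

Together with Theorem 3.3, this gives the exact order.

**Corollary 4.5.** *As $N\to\infty$, the supremum of $v_1$ over all correlated equilibria is*
$$1-\Theta\!\left(\frac{\ln N}{(N\ln\ln N)^2}\right).$$

**Remark 4.6.** Correlated equilibria form a convex set that is invariant under permutations of the firms. A mediator can therefore also divide the market in any prescribed proportions, up to the error in Theorem 4.4. When the price is prescribed as in (ii), our upper and lower bounds on the rivals' share differ by a factor $\ln\ln N$. We do not determine the exact order in that case.

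## 5 The Independent Version

We now show that a discount of constant size requires correlation. The first step is that independent opponents cannot confine a firm to very small winning probabilities.

**Lemma 5.1.** *For large $N$, a firm facing independent discounts $X_k\in[0,1]$ has a discount that wins with probability at least $N^{-4}$.*

*Proof.* Let $S$ be the sum of the opponents' discounts. Put $\tau=S/m\le\frac12$ and $e_k=X_k-\tau$. By (R1), a discount $u>\tau$ wins alone unless $e_k\le u-\tau\le ne_k$ for some $k$.

The variable $\tau_k=(S-X_k)/(n-2)$ is independent of $X_k$, and $\tau-\tau_k=e_k/(n-2)$. Let $U$ consist of the quantiles of orders $1/n,2/n,\dots,1$ of all the $X_k$, so that $|U|\le nN$.

Given $\tau_k$, the values $x\ge\tau_k$ for which $[\tau_k,x]$ misses $U$ form an interval that misses $U$. The variable $X_k$ falls in this interval with probability at most $1/n$. Hence, with probability at least $\frac12$, the interval $[\tau_k,X_k]$ meets $U$ for every $k$ with $e_k\ge0$.

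Choose $\zeta>0$ so small that $U$ meets $(\tau,\tau+\zeta]$ with probability at most $\frac14$. We work on the event, of probability at least $\frac14$, where the first property holds and $U$ misses $(\tau,\tau+\zeta]$.

Let $M=N\lceil\log_2n+2\rceil$. Consider the following *candidates*, keeping those in $[0,1]$: the discount $1$, and the discounts $\alpha-\zeta$ and $\alpha+2^{-j}$ for $\alpha\in U$ and $1\le j\le M$. We show that one of them wins.

If all the $e_k$ are negative, the discount $1$ wins. Otherwise, let $e=e_k$ be the smallest nonnegative one, and take $\alpha\in U\cap[\tau_k,X_k]$. If $\alpha>\tau$, then $\alpha-\zeta$ wins. If not, then $0\le\tau-\alpha\le e/4$, and there are two cases.

- If $e>2^{-M}$, take the largest $2^{-j}<e$. Then $\alpha+2^{-j}\in(\tau,\tau+e)$, so this candidate wins.
- If $e\le2^{-M}$, then $\alpha+2^{-j}-\tau\in[\frac342^{-j},2^{-j}]$ for all $j\le M$. Each opponent interferes with at most $\log_2n+2$ of these $M$ candidates, so one of them wins.

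There are $O(N^3\ln N)$ candidates, and the lemma follows. ∎

**Theorem 5.2.** *For all large $N$, every Nash equilibrium, symmetric or not, satisfies*
$$\Pr\Big(W>\frac{6\ln N}N\Big)\le\frac3N,\qquad\text{and hence}\qquad \mathbb E\,W\le\frac{7\ln N}N .$$

*Proof.* By Lemma 2.2, the discounts $X_k$ lie in $[0,1]$. Let $\bar u$ be the largest point of their supports. We may assume $\bar u>1/N$. We claim that some firm $i$ satisfies
$$v_i\le\Pr(X_k\le1/N\text{ for all }k\ne i). \tag{9}$$

Suppose that a discount wins while strictly exceeding all the others. Then the others lie below the threshold. Their maximum $y$ satisfies $y<(1+(N-1)y)/n$, so $y<1/N$.

If no firm has an atom at $\bar u$, choose a firm $i$ whose support contains $\bar u$, and let optimal discounts of this firm tend to $\bar u$. The probability that an opponent's discount is at least as large tends to zero, which gives (9).

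If firm $i$ has an atom at $\bar u$, then $\bar u$ is optimal for it. Whenever $\bar u$ wins or ties for the win, it lies strictly above the threshold, and all slightly smaller discounts win alone. Optimality and Fatou's lemma rule out a winning tie of positive probability. This gives (9) again.

Let $H$ be the number of discounts above $1/N$. By (9), Lemma 5.1 and independence,
$$\mathbb EH\le1+4\ln N\le5\ln N .$$
Hence $\mathbb E\,2^H\le e^{\mathbb EH}\le N^5$, and Markov's inequality gives $\Pr(H\ge9\ln N)\le1/N$.

Put $u^*=6\ln N/N$, and suppose that $H<9\ln N$ and $W>u^*$. The discounts add up to at most $1+9\ln N$, so the threshold stays below $u^*$ after any single deviation. No discount lies in $[T,u^*]$. Each of the at least $N/2$ firms with discount at most $1/N$ would therefore win alone by moving to $u^*$.

The payoffs of the $N$ constant deviations to $u^*$ add up to at most $\sum_iv_i=1$. So the event just considered has probability at most $2/N$. Adding $\Pr(H\ge9\ln N)$ completes the proof. ∎
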